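# On Lossless Generation from Coarse Attention in Visual Autoregressive Models: A Fine-Grained Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Visual Autoregressive ($\mathsf{VAR}$) models draw an image as a pyramid of discrete code maps. The standard sampler takes $n^{4+o(1)}$ time when the last map is $n\times n$. Earlier complexity analyses ask for the model's activations up to $1/\mathrm{poly}(n)$ error. We study the cost of drawing a sample from the model, and prove that for this task the accuracy of attention does not matter. Any algorithm that approximates one attention head with additive error $0.49$, where $0.5$ is trivial, yields a sampler for deep transformers whose entire output is within negligible total variation distance of the true distribution. The overhead is $n^{o(1)}$, and the converse also holds.

Formally, let $R$ bound the entries of the queries and keys. Consider smooth models of depth $L$ whose widths and weights are bounded by $\Lambda$, where $\Lambda^L=n^{o(1)}$.

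- On the negative side, the exponent of sampling with $R^2\le C\log n$ tends to $4$ as $C\to\infty$ if and only if the Orthogonal Vectors Hypothesis holds.
- On the positive side, for every constant $C\ge1$, such models can be sampled in time $n^{4-\Omega(C^{-1/3}/\log 2C)}$. Language models in the same regime can generate $N$ tokens in time $N^{2-\Omega(1/C)}$.

These exponents do not depend on the depth, the head dimension or the accuracy.

## 1 Introduction

The $\mathsf{VAR}$ model [TJY+24] generates an image one scale at a time. At each scale a transformer reads the earlier code maps and outputs a distribution for every new token. The tokens are then sampled and fed back. There are $N=\Theta(n^2)$ tokens, so attention costs about $n^4$ operations.

Ke, Li, Liang, Sha, Shi and Song [KLL+25] asked whether this cost can be reduced. Building on [AS23], they considered head dimension $d=O(\log n)$ and error $1/\mathrm{poly}(n)$. They stated an $n^{2+o(1)}$ algorithm for $R=o(\sqrt{\log n})$, and a quartic lower bound for $R=\Theta(\sqrt{\log n})$ under the Strong Exponential Time Hypothesis ($\mathsf{SETH}$). Recent preprints refute $\mathsf{SETH}$ (see [Gas26]), so the lower bound needs a new basis.

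There is a natural reason to ask for high precision. A bias of $\epsilon$ in each of $N$ tokens can make the joint distribution almost disjoint from the true one once $\epsilon\gg N^{-1/2}$. Yet Monte Carlo estimates of attention need about $\epsilon^{-2}$ samples, which at this accuracy is the whole context. The polynomial approximation of [AS23] is precise, but its rank is too large when $R^2=\Theta(\log n)$ and $d=\omega(\log n)$. This leads to our question:

> *How accurately must attention be computed in order to generate from the true distribution of the model?*

We show that any nontrivial accuracy is enough. Our contributions are the following.

- **Computational Limits.** Sampling is at least as hard as coarse attention. Under the Orthogonal Vectors Hypothesis ($\mathsf{OVH}$), large entries or large depth force nearly quartic time.
- **Provably Efficient Criteria.** Sampling is no harder than coarse attention. This gives truly sub-quartic sampling throughout the regime $R=O(\sqrt{\log n})$.

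### 1.1 Our Results

Call a smooth model *moderate* if $\Lambda^L=N^{o(1)}$ (Definition 3.2). Examples are constant depth with width $N^{o(1)}$, and depth $o(\log N/\log\log N)$ with polylogarithmic width and weights. Call a sampler *lossless* if its whole output is within total variation distance $\delta$ of the model's distribution, for any prescribed $\delta$ with $\log(1/\delta)=N^{o(1)}$.

We begin with the limits.

**Theorem 1.1** (Limits of sampling, informal version of Theorem 4.4). *Assume $\mathsf{OVH}$. For every $\gamma>0$ there is $C$ such that no $O(n^{4-\gamma})$ time algorithm samples $\mathsf{VAR}$ models within distance $1/4$. This holds for one layer with $R^2\le C\log n$, and also for $C\log n/\log\log n$ layers with $R^2\le\log n$.*

The next theorem is our main result. It is unconditional and allows any $R=N^{o(1)}$.

**Theorem 1.2** (Coarse attention is equivalent to lossless generation, informal version of Theorem 5.4 and Corollary 5.5). *Fix $d$ and $R$. Approximating one attention head with additive error $0.49$ and losslessly sampling all moderate $\mathsf{VAR}$ models have the same cost per token, up to a factor $N^{o(1)}$.*

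Combining it with nearest neighbor search gives new algorithms.

**Theorem 1.3** (Truly sub-quartic generation, informal version of Theorem 5.7). *Let $R^2\le C\log N$ for a constant $C\ge1$. Moderate $\mathsf{VAR}$ models have a lossless sampler with expected time $n^{4-\Omega(C^{-1/3}/\log 2C)}$. Moderate language models have one with expected time $N^{2-\Omega(1/C)}$. The saving in the exponent for $\mathsf{VAR}$ can be made independent of $C$ if and only if $\mathsf{OVH}$ fails.*

The proof of Theorem 1.2 has three steps. First, coarse comparisons between blocks of keys let us sample from a softmax distribution. Second, we store rough queries and keys and use them only to choose which positions to inspect. Third, a debiasing formula turns these inspections into bounded, exactly unbiased estimates of the true hidden states. Since every estimate targets the true state, errors do not accumulate across layers or tokens.

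**Roadmap.** Section 2 reviews related work. Section 3 defines the model and the coarse problem. Section 4 proves the lower bounds, and Section 5 gives the reduction and the algorithms. Section 6 discusses their scope, and Section 7 concludes.

## 2 Related Work

### 2.1 Complexity of Attention

**High precision.** Alman and Song [AS23] identified the threshold $R=\Theta(\sqrt{\log n})$ in logarithmic dimension. In their lower bound, the constant in $R$ depends on the exponent to be excluded. Subquadratic algorithms at any temperature are known in fixed dimension [GHS+25, HC26]. Lower bounds for many heads and layers appear in [SXYY26].

**Low precision.** Haverbeck et al. [HAP+26] reduce approximate closest pair [Rub18] to attention with any error below $1/2$. Theorem 4.4(a) uses their dummy-key threshold test. Algorithms for a single head have been built from kernel density estimation [ZHDK23] and black-box vector search [ZSPA26]. Lemma 5.6 follows the known idea of retrieving the heavy terms and sampling the rest [MLE17].

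### 2.2 Acceleration via Sampling

**Speculative decoding.** A cheap draft can be corrected to the exact target distribution [LKM23], and the draft may use sparse attention [YXH26]. The correction evaluates the full model, so the total work remains quadratic in $N$.

**Exact simulation.** Lemma 5.1 follows the counting-to-sampling method of [JVV86], with comparisons in place of counts. Lemma 5.2 is a multivariate Bernoulli factory; see [KO94, NP05, HNP11, JT15, KKLS25] for this subject. It combines randomized truncation [RG15] with a recurrence known for Bernstein–Durrmeyer operators [PP94]. We prove the versions that we need.

To our knowledge, the equivalence in Theorem 1.2 and the samplers in Theorem 1.3 are new.

## 3 Model Formulation

Section 3.1 fixes notation, Section 3.2 defines the model, and Section 3.3 defines the coarse problem.

### 3.1 Notations

We write $[N]=\{1,\dots,N\}$. Logarithms are natural, and $\widetilde O$ hides polylogarithmic factors. Distance between distributions means total variation distance. We use a real RAM with unit-cost arithmetic, $\exp$, $\log$ and uniform random reals.

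The set $\mathcal D\subset\mathbb R^d$ is either the Euclidean ball of radius $R$ or the cube $[-R/\sqrt d,R/\sqrt d]^d$. The cube is the setting of [AS23], where entries are bounded by $R$ and inner products are divided by $d$. In both cases $|\langle q,k\rangle|\le R^2$ on $\mathcal D$.

### 3.2 Overall Architecture

**Definition 3.1** (Generative transformer). The positions $[N]$ are divided into $K$ consecutive *stages*. Let $\tau(i)$ be the last position in the stage of $i$. The embedding $h_i^0\in\mathbb R^D$ is a given function of $i$ and the tokens of earlier stages. For layer $l\in[L]$ and head $\eta\in[H]$, put

$$q_i=\mathsf Q_{l,\eta}(h_i^{l-1}),\quad k_j=\mathsf K_{l,\eta}(h_j^{l-1}),\quad v_j=\mathsf V_{l,\eta}(h_j^{l-1}),\quad s_{ij}=\langle q_i,k_j\rangle,$$

$$a_i^\eta=\frac{\sum_{j\le\tau(i)}e^{s_{ij}}v_j}{\sum_{j\le\tau(i)}e^{s_{ij}}},\qquad h_i^l=h_i^{l-1}+\Phi_l(h_i^{l-1},a_i^1,\dots,a_i^H).$$

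Here $v_j\in\mathbb R^d$, and $q_i,k_j\in\mathcal D$ for every token sequence. The tokens of a stage are drawn independently from the distributions $p_i=\mathrm{softmax}(\mathsf O(h_i^L))$ on a vocabulary $\Sigma$.

A *language model* has $K=N$. A *$\mathsf{VAR}$ model* has $\alpha^{2(k-1)}$ positions in stage $k$, for a fixed integer $\alpha\ge2$. With $n=\alpha^{K-1}$, we have $n^2\le N\le2n^2$.

**Definition 3.2** (Smooth model). A model is *$\Lambda$-smooth*, for $\Lambda\ge2$, if the following hold:

- $L,H,d,D,R,|\Sigma|$ and every $\|h_i^0\|_\infty$ are at most $\Lambda$.
- Every coordinate of $\mathsf Q,\mathsf K,\mathsf V,\Phi,\mathsf O$ is $C^4$.
- These coordinates and their partial derivatives up to order four are bounded by $\Lambda$ and can be evaluated in time $\Lambda^{O(1)}$.

The maps may depend on the position. A family of models is *moderate* if $\Lambda^L=N^{o(1)}$.

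Standard pre-normalized blocks with GELU or SwiGLU are covered. For them, $\Lambda$ is polynomial in the dimensions, the weights and the inverse of the normalization stabilizer. A linear map is made bounded by smoothly clipping its input outside the range that can occur. This does not change the model.

**Remark 3.3.** Unlike the formulation in [KLL+25], Definition 3.1 keeps the positional embeddings and the sampling between scales from [TJY+24]. We do not count the time to form embeddings, which is $N^{1+o(1)}$ for $\mathsf{VAR}$. Our guarantees concern the code maps, of which the image is a deterministic function.

### 3.3 Coarse Attention

**Definition 3.4** (Attention comparison). An instance has $M\le N$ keys in $\mathcal D$, each labeled $0$ or $1$. For a query $q\in\mathcal D$, let $Z_y$ be the sum of $e^{\langle q,k\rangle}$ over the keys with label $y$. An answer $y$ is *valid with gap $\kappa$* if $\kappa Z_y\ge Z_{1-y}$.

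- A *batch solver of cost $t$* answers $M'$ queries in time $(M+M')t$.
- An *online solver of cost $t$* builds a static data structure in time $Mt$, and answers each query in time $t$.

For every fixed input, each answer must be valid with probability at least $2/3$. We assume $t\ge d$.

Attention with the labels as values outputs $Z_1/(Z_0+Z_1)$. Rounding an estimate with additive error $1/2-\gamma$ therefore gives a valid answer with gap $1/\gamma$. In particular, error $0.49$ gives gap $100$.

## 4 Computational Limits

Section 4.1 states the hypothesis. Section 4.2 reduces comparison to sampling, and Section 4.3 proves the lower bounds.

### 4.1 Orthogonal Vectors Hypothesis

**Hypothesis 4.1** ($\mathsf{OVH}$; see [Wil05, CW19]). *For every $\gamma>0$ there is $c$ such that no randomized $O(M^{2-\gamma})$ time algorithm decides whether two sets of $M$ vectors in $\{0,1\}^{\lceil c\log M\rceil}$ contain an orthogonal pair.*

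The failure of $\mathsf{SETH}$ is not known to imply the failure of $\mathsf{OVH}$. We use the following result, whose reduction starts from Orthogonal Vectors.

**Lemma 4.2** ([Rub18]; see also [CW19]). *Assume $\mathsf{OVH}$. For every $\gamma>0$ there are $c$ and $\epsilon\in(0,1)$ such that no randomized $O(M^{2-\gamma})$ time algorithm finds a $(1+\epsilon)$-approximate Hamming closest pair between two sets of $M$ vectors of length $\lceil c\log M\rceil$.*

### 4.2 Sampling Solves Attention Comparison

**Lemma 4.3.** *A comparison instance with $M$ keys, $M'$ queries and gap $20$ reduces to sampling one $\mathsf{VAR}$ model within distance $1/4$. The model has $L=H=1$, the same set $\mathcal D$, $O(M+M')$ tokens and $\Lambda=O(d+R)$.*

*Proof.* Take the least admissible $n$ with $n^2\ge\max\{M,M'\}$. Write the labeled keys cyclically into the embeddings of all positions. Write the queries into separate coordinates of the embeddings of the last stage. Let $\mathsf Q,\mathsf K,\mathsf V$ read the query, key and label. Let $\Phi$ copy the attention output $a$ to a free coordinate, and let the output logits be $(0,20(a-1/2))$.

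The multiplicities of the keys differ by a factor of at most two. If only the answer $1$ is valid, then $Z_1>20Z_0$, so $a\ge10/11$. The token is then $1$ with probability above $0.99$. The other case is symmetric.

Stop the sampler after twenty times its expected running time. Each answer is valid with probability at least $0.99-0.25-0.05>2/3$. ∎

### 4.3 Computational Limits of Sampling

**Theorem 4.4** (Formal version of Theorem 1.1). *Assume $\mathsf{OVH}$. For every $\gamma\in(0,1)$ there is $C$ such that neither of the following classes of $\mathsf{VAR}$ models can be sampled within distance $1/4$ in expected time $O(n^{4-\gamma})$. In both, $\mathcal D$ is the cube, $d\le C\log n$ and $\Lambda=\mathrm{polylog}(n)$.*

- *(a) $L=H=1$ and $R^2\le C\log n$.*
- *(b) $L\le C\log n/\log\log n$ and $R^2\le\log n$.*

*Proof.* In both parts we repeat the sampler $O(\log M)$ times and take a majority at each position.

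**Part (a).** Take $c,\epsilon$ from Lemma 4.2 for $\gamma/3$. Write the input vectors as $x_i,y_j\in\{\pm1\}^m$, where $m=\lceil c\log M\rceil$. Choose $c_0>0$ so that Hamming balls of radius $c_0\log M$ have size at most $\sqrt M$. If the closest pair is within this radius, enumeration finds it in time $\widetilde O(M^{3/2})$. Assume that it is not.

For a constant $\beta$ and each $u\in\{0,\dots,m\}$, form a comparison instance in dimension $2m$:

- the queries are $\sqrt\beta\,(x_i,\mathbf 1)$;
- the keys with label $1$ are $\sqrt\beta\,(y_j,\mathbf 0)$;
- the only key with label $0$ is $\sqrt\beta\,(\mathbf 0,(1-2u/m)\mathbf 1)$.

We may take $R^2=2\beta m$. If $\Delta_i$ is the distance from $x_i$ to its nearest neighbor, then

$$e^{2\beta(u-\Delta_i)}\le Z_1/Z_0\le Me^{2\beta(u-\Delta_i)}.$$

Estimate $\Delta_i$ by the least $u$ with answer $1$, or by $m$ if there is none. The error is at most $1+\log(20M)/(2\beta)$. For large $\beta$ and $M$ this is at most $\epsilon\Delta_i/3$.

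The query with the least estimate and its nearest neighbor thus form a $(1+\epsilon)$-approximate closest pair. By Lemma 4.3, the total time is $\widetilde O(M^{2-\gamma/2})$. This contradicts Lemma 4.2.

**Part (b).** Let $x_i,y_j\in\{0,1\}^m$ be an Orthogonal Vectors instance, with $m=\lceil c\log M\rceil$. Take the least admissible $n$ with $n^2\ge2M$, and put $\beta=\min\{1,(\log n)/m\}$.

Let $M$ positions carry the vectors $y_j$ and value $1$. The other $N_0\ge M$ positions carry the zero key and value $0$. The last stage also carries the queries $x_i$. Head $r\in\{0,\dots,m\}$ uses the logit $-\beta r\langle x,y\rangle/m$, so $R^2=\beta m\le\log n$ suffices. Put $\zeta_s=e^{-\beta s/m}$. The output $a_r\in[0,1/2]$ of head $r$ satisfies

$$\frac{a_r}{1-a_r}=\frac1{N_0}\sum_j\zeta_{\langle x,y_j\rangle}^{\,r}.$$

Define $\sum_r\lambda_rz^r=\prod_{s=1}^m(z-\zeta_s)/(1-\zeta_s)$. This polynomial equals $1$ at $\zeta_0$ and vanishes at $\zeta_1,\dots,\zeta_m$. Since $1-\zeta_s\ge\beta s/(2m)$, we have $1\le\|\lambda\|_1\le(4e/\beta)^m=n^{O(1)}$. The first layer writes

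$$u=\sum_r\frac{\lambda_r}{\|\lambda\|_1}\cdot\frac{a_r}{1-a_r}=\frac{|\{j:\langle x,y_j\rangle=0\}|}{N_0\|\lambda\|_1}.$$

This number is either $0$ or at least $n^{-O(1)}$.

Each later layer applies $u\mapsto\tanh(mu)$ and writes the result to a fresh coordinate. We have $\tanh z\ge\frac34\min\{z,1\}$ for $z\ge0$. After $O(\log n/\log\log n)$ layers, the value is therefore $0$ or at least $3/4$. The logits $(0,20(u-1/2))$ distinguish these cases with probability above $0.99$.

This solves Orthogonal Vectors in time $\widetilde O(M^{2-\gamma/2})$, which contradicts $\mathsf{OVH}$ for a suitable $c$. ∎

## 5 Provably Efficient Criteria

Section 5.1 bounds the time to sample an attention index. Section 5.2 removes the approximation error. Section 5.3 proves the equivalence, and Section 5.4 derives the algorithms. The lemmas are proved in the appendix.

### 5.1 Running Time of Index Sampling

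Suppose that keys $k_1,\dots,k_N\in\mathcal D$ arrive in order. A *request* consists of a query $q\in\mathcal D$ and a prefix $[u]$ of the keys received so far. Its *ideal answer* is a fresh index $J\in[u]$ with $\Pr[J=j]\propto e^{\langle q,k_j\rangle}$. A *client* is a randomized procedure that supplies keys and requests adaptively and sees only the answers.

**Lemma 5.1** (From comparisons to samples). *Suppose we have a solver with gap $\kappa\in[2,N]$ and cost $t$. For $\delta'\in(0,1/2)$, put*

$$\Gamma=\exp\Big(O\big(\sqrt{\log N\cdot\log(\kappa\log N)}\big)\Big),\qquad t^*=t\,\Gamma\,(2+R)^{O(1)}\log^2(N/\delta').$$

*Consider a client that makes $S$ requests in expectation under ideal answers. Its requests can be answered so that its view changes by at most $2\delta'S$ in distance.*

- *With an online solver, the amortized time is $t^*$ per key and per request.*
- *With a batch solver, a round of $r$ simultaneous requests takes time $(N+r)t^*$.*

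*Every call to the solver has $o(N)$ keys.*

*Proof.* See Appendix C.1. ∎

### 5.2 Error Analysis

The next lemma passes an unbiased estimate through a nonlinear map and keeps it both unbiased and bounded.

**Lemma 5.2** (Bounded debiasing). *Assume the following:*

- *$X$ is a random vector in $[-r,r]^p$, where $r\ge1$, and $\sigma=2pr$.*
- *$f:\mathbb R^p\to\mathbb R$ is $C^4$, and $m\ge10\sigma^2$ is an integer.*

*There is a procedure $\mathsf{Debias}(f,X)$ that draws $\ell$ independent copies of $X$, forms a convex combination $\bar x$ of them, and returns a number $Y$. The number $\ell$ is drawn first, its law depends only on $m$, and $\mathbb E\ell\le2m$. Moreover:*

1. *$\mathbb EY=f(\mathbb EX)$.*
2. *Always $|Y-f(\bar x)|\le2\sigma^2A/m$, where $A$ bounds the partial derivatives of $f$ of orders two to four at $\bar x$.*
3. *For fixed random choices, $Y$ is linear in $f$, and $Y=1$ when $f\equiv1$.*

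*The work is $\ell p^{O(1)}$, plus one evaluation of $f$ and these derivatives.*

*Proof.* See Appendix A. ∎

For vector-valued $f$, we use the same random choices in every coordinate.

**Lemma 5.3** (Generation from ideal answers). *Given ideal answers to requests, a $\Lambda$-smooth model can be sampled within distance $\delta/2$. The sampler keeps one key sequence for each layer and head. Its expected work and its expected number of requests are $N\Lambda^{O(L)}\log(N/\delta)$, whatever answers it receives. The requests can be grouped into $K\Lambda^{O(1)}$ rounds.*

*Proof.* See Appendix B. ∎

This bound is polynomial in $R$ at fixed depth. No factor $e^{R^2}$ appears, which is what allows low temperatures.

### 5.3 Equivalence of Coarse Attention and Lossless Generation

**Theorem 5.4** (Main reduction). *Suppose attention comparison on $\mathcal D$ has an online solver with gap $\kappa\in[2,N]$ and cost $t$. Then for every $\delta\in(0,1/2)$, every $\Lambda$-smooth model with queries and keys in $\mathcal D$ can be sampled within distance $\delta$ in expected time*

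$$N\,t\cdot\Gamma\,\Lambda^{O(L)}\log^3(N/\delta).$$

*With a batch solver, the same holds with an extra factor $K$.*

*Proof.* Let $S=N\Lambda^{O(L)}\log(N/\delta)$ bound the expected number of requests in Lemma 5.3, and put $\delta'=\delta/(4S)$. Apply Lemma 5.1 to one key sequence at a time, treating the other sequences as part of the client. The expected number of requests does not change under these replacements. The total distance is therefore at most $\delta/2+2\delta'S=\delta$.

The time is $O(St^*)$ in the online case and $(KN\Lambda^{O(1)}+S)t^*$ in the batch case. The stated bounds follow from $R\le\Lambda$ and $\log(N/\delta')=O(\log(N/\delta)+L\log\Lambda)$. ∎

Note that $\Gamma=N^{o(1)}$ whenever $\kappa=N^{o(1)}$, and that $K=O(\log n)$ for $\mathsf{VAR}$.

Say that a task has *cost $t$ per token* if its instances with $N'\le N$ tokens are solved in expected time $N'\,t\,N^{o(1)}$.

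**Corollary 5.5** (Formal version of Theorem 1.2). *Fix $\mathcal D$ with $d,R=N^{o(1)}$, and let $t\ge1$. If one of the following tasks has cost $t$ per token, then all of them do.*

1. *Approximating one attention head with values in $\{0,1\}$ to additive error $0.49$, with probability $0.9$.*
2. *The same with values in $[0,1]$ and any prescribed error $\epsilon=N^{-o(1)}$.*
3. *Sampling one-layer, one-head $\mathsf{VAR}$ models with $\Lambda=N^{o(1)}$ within distance $1/4$.*
4. *Losslessly sampling $\mathsf{VAR}$ models with $\Lambda^L=N^{o(1)}$.*

*Proof.* Task 2 solves task 1, and task 4 solves task 3.

Split the queries of a comparison instance into groups of size $M$. Task 1 then gives a batch solver with constant gap, by Section 3.3. Task 3 gives one for all $M\le N/(2\alpha^2)$, by Lemma 4.3. This range suffices because Lemma 5.1 uses only $o(N)$ keys per call.

A batch solver gives task 4 by Theorem 5.4. It gives task 2 by Lemma 5.1 and Hoeffding's inequality: for each query, average the values of $O(\epsilon^{-2}\log N)$ sampled indices. ∎

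### 5.4 Existence of Truly Sub-Quartic Samplers

Let $s=\lceil\sqrt N\rceil$. In the *search problem* there are at most $s$ keys. For each query we must return, with probability $2/3$, a key whose logit is within $\frac14\log N$ of the maximum. Batch cost $t'$ means time $st'$ for $s$ queries. Online cost $t'$ means preprocessing time $st'$ and query time $t'$.

**Lemma 5.6** (From search to comparison). *A batch or online search algorithm of cost $t'$ gives a comparison solver of the same kind, with gap $3$ and cost $\widetilde O(\sqrt N\,t'+N^{3/4}d)$.*

*Proof.* See Appendix C.2. ∎

We use two known results on Euclidean $(1+\epsilon)$-approximate nearest neighbors. They hold for constant $\epsilon\in(0,1/2)$ and $s$ points with polynomially bounded integer coordinates. We omit factors polynomial in the dimension and $\log s$.

- A batch of $s$ queries can be answered in randomized time $s^{2-\Omega(\epsilon^{1/3}/\log(1/\epsilon))}$ [ACW16].
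- There is a randomized static data structure with preprocessing time $s^{2-\Omega(\epsilon)}$ and query time $s^{1-\Omega(\epsilon)}$ [HIM12].

**Theorem 5.7** (Formal version of Theorem 1.3). *Let $C\ge1$ be constant. Moderate models with $R^2\le C\log N$ have lossless samplers with the following expected running times.*

- *(a) $n^{4-\Omega(C^{-1/3}/\log 2C)}$ for $\mathsf{VAR}$ models.*
- *(b) $N^{2-\Omega(1/C)}$ for any division into stages, including language models.*
- *(c) $N^{1+o(1)}$ for any division into stages, if $R=o(\sqrt{\log N})$.*

*Furthermore:*

- *(d) $\mathsf{OVH}$ fails if and only if there is $\gamma>0$ such that the time in (a) can be made $O(n^{4-\gamma})$ for every $C$.*

*Proof.* We may assume $R>0$. Lift queries and keys to unit vectors:

$$\tilde q=\big(q/R,\sqrt{1-\|q\|_2^2/R^2},0\big),\qquad\tilde k=\big(k/R,0,\sqrt{1-\|k\|_2^2/R^2}\big).$$

Then $\|\tilde q-\tilde k\|_2^2=2-2\langle q,k\rangle/R^2\le4$.

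**Parts (a) and (b).** A $(1+\epsilon)$-approximate neighbor loses at most $12\epsilon$ in squared distance, and hence at most $6\epsilon R^2$ in the logit. Take $\epsilon=1/(25C)$. The loss stays below $\frac14\log N$ after rounding to a polynomially fine grid. Now apply the two cited results, Lemma 5.6 and Theorem 5.4.

**Part (c).** Always answer with the label that has more keys. This is valid with gap $2e^{2R^2}=N^{o(1)}$. Apply Theorem 5.4.

**Part (d).** If $\mathsf{OVH}$ holds, no such $\gamma$ exists, by Theorem 4.4(a). Suppose instead that Orthogonal Vectors can be solved in time $O(M^{2-\gamma_0})$ for every $c$, where $\gamma_0\in(0,1)$. We solve the batch search problem by the method of [CW19].

Replace each lifted vector by its signs under $m=O(\epsilon^{-2}\log N)$ random hyperplanes [Cha02], where $\epsilon=1/(26C)$. With high probability, every relative Hamming distance is within $\epsilon$ of the corresponding angle divided by $\pi$. A Hamming nearest neighbor then loses at most $2\pi\epsilon R^2<\frac14\log N$ in the logit.

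Split the $m$ bits into blocks of constant size $g$, and enumerate all vectors $u\in\{0,\dots,g\}^{m/g}$. For large $g$ there are at most $s^{\gamma_0/4}$ of them. Encode each block of a key by a one-hot vector of length $2^g$. Encode block $b$ of a query by the indicator of the strings whose distance from that block is not $u_b$. The two encodings are orthogonal exactly when the vector of block distances is $u$. Their dimension is $O(\log s)$.

For each $u$, we find an orthogonal key for every query that has one. Split both sides into groups of size $\sqrt s$. For each pair of groups, repeatedly find an orthogonal pair by binary search and delete its query. There are $O(s)$ pairs of groups and at most $s$ deletions, so this takes time $\widetilde O(s^{2-\gamma_0/2})$.

Keeping the best key over all $u$ solves the search problem with $t'=s^{1-\gamma_0/4+o(1)}$. This exponent does not depend on $C$. Lemma 5.6 and Theorem 5.4 complete the proof. ∎

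## 6 Discussion

Corollary 5.5 gives algorithm designers a much simpler target. To accelerate generation, it is enough to decide which of two sets of keys receives more attention, and only when one receives far more. Any worst-case improvement for that problem transfers to deep models with no loss in the exponent.

The results have limits. We do not decide $\mathsf{OVH}$, so the lower bounds are conditional; Theorem 5.7(d) shows that no weaker assumption would give the threshold in $R$. The overhead is exponential in the depth. By Theorem 4.4(b), depth $o(\log n/\log\log n)$ cannot be relaxed to $O(\log n/\log\log n)$ with the same exponent unless $\mathsf{OVH}$ fails.

Smoothness excludes ReLU, greedy decoding and top-$k$ truncation. For the attention layers of the image decoder, we claim only the accuracy in task 2 of Corollary 5.5. All bounds are asymptotic, and we claim no practical speedup.

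## 7 Conclusion

For smooth transformers of moderate depth, lossless $\mathsf{VAR}$ generation costs the same as the coarsest nontrivial approximation of one attention head. This gives truly sub-quartic sampling for all $R=O(\sqrt{\log n})$, and the same reduction gives truly subquadratic generation for language models. Whether the saving for $\mathsf{VAR}$ must vanish as the entries grow is equivalent to the Orthogonal Vectors Hypothesis. Extending the equivalence to nonsmooth networks remains open.

# Appendix

**Roadmap.** Appendix A proves the debiasing lemma. Appendix B applies it to the transformer. Appendix C proves the two lemmas on comparison solvers.

## A Error Analysis of a Smooth Map

This section proves Lemma 5.2.

### A.1 A Recurrence for Randomly Weighted Means

For points $x_1,\dots,x_l$ and a probability vector $w$, put

$$\bar x=\sum_iw_ix_i,\qquad y_i=x_i-\bar x,\qquad\mu_k=\sum_iw_iy_i^{\otimes k}.$$

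Write $f_k$ for the $k$-th derivative tensor of $f$ at $\bar x$, and define

$$F_0=f(\bar x),\qquad F_1=f_2[\mu_2],\qquad F_2=f_4[\mu_2\otimes\mu_2]+2f_3[\mu_3]-2f_2[\mu_2].$$

These quantities depend only on the measure $\sum_iw_i\delta_{x_i}$. Let $U_lF$ be the expectation of $F$ when the $x_i$ are independent copies of $X$ and $w$ is independent and uniform on the simplex.

**Lemma A.1.** *For $l\ge2$ and $k\in\{0,1\}$,*

$$U_{l-1}F_k=U_lF_k+\frac{U_lF_{k+1}}{l(l-1)}.$$

*Proof.* Let $\partial_{ij}$ differentiate in $w$ along $e_i-e_j$, and put $z=y_i-y_j$. A step of size $\epsilon$ in this direction changes $\bar x$ to $\bar x+\epsilon z$. It changes $\mu_2$ to

$$\mu_2+\epsilon(y_i^{\otimes2}-y_j^{\otimes2})-\epsilon^2z^{\otimes2}.$$

Hence $\partial_{ij}^2F_0=f_2[z^{\otimes2}]$, and

$$\partial_{ij}^2F_1=f_4[z^{\otimes2}\otimes\mu_2]+2f_3[z\otimes(y_i^{\otimes2}-y_j^{\otimes2})]-2f_2[z^{\otimes2}].$$

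Since $\sum_iw_iy_i=0$, we have

$$\sum_{i<j}w_iw_j\,z^{\otimes2}=\mu_2,\qquad\sum_{i<j}w_iw_j\,z\otimes(y_i^{\otimes2}-y_j^{\otimes2})=\mu_3.$$

Therefore

$$\sum_{i<j}w_iw_j\,\partial_{ij}^2F_k=F_{k+1}.\tag{1}$$

Fix $i<j$. Condition on the points, on $w_i+w_j$ and on all other weights. Then $u=w_i/(w_i+w_j)$ is uniform on $[0,1]$. Write $\varphi(u)$ for $F_k$. The conditional expectation of the $(i,j)$ term in (1) is

$$\int_0^1u(1-u)\varphi''(u)\,du=\varphi(0)+\varphi(1)-2\int_0^1\varphi(u)\,du,$$

where we integrated by parts twice.

At either endpoint, two weights merge into one. The resulting $l-1$ weights $w'$ have density $(l-1)w'_1$ relative to the uniform law, where $w'_1$ is the merged weight. After averaging over the points, $F_k$ is symmetric in $w'$. We may therefore replace the density by its symmetrization $\sum_aw'_a=1$. This gives $\mathbb E\varphi(0)=\mathbb E\varphi(1)=U_{l-1}F_k$.

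Summing over the $\binom l2$ pairs gives $U_lF_{k+1}=l(l-1)(U_{l-1}F_k-U_lF_k)$. ∎

### A.2 Proof of Lemma 5.2

Draw an integer $\ell\ge m$ with $\Pr[\ell\ge l]=(m/l)^2$ for $l\ge m$. Then $\mathbb E\ell=m+\sum_{l>m}(m/l)^2\le2m$. Draw $\ell$ copies of $X$ and a uniform point $w$ of the simplex, and return

$$Y=F_0-\frac{F_1}{\ell}+c_\ell F_2,\qquad c_l=\frac{\Pr[\ell<l]}{\Pr[\ell=l]\cdot l(l-1)^2}.$$

Part 3 and the work bound follow directly from this formula.

**Part 2.** We have $c_m=0$ and $\Pr[\ell=l]\ge2m^2/(l(l+1)^2)$. So for $l>m$,

$$0\le c_l\le\frac{(l+1)^2}{2m^2(l-1)^2}\le\frac2{m^2}.$$

Since $\|y_i\|_1\le\sigma$, we have $|F_1|\le A\sigma^2$ and $|F_2|\le5A\sigma^4$. Thus

$$|Y-F_0|\le\frac{A\sigma^2}{m}+\frac{10A\sigma^4}{m^2}\le\frac{2A\sigma^2}{m},$$

where the second step uses $m\ge10\sigma^2$.

**Part 1.** Put $G_l=U_lF_0-U_lF_1/l$. Applying Lemma A.1 to both terms of $G_{l-1}$ gives

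$$G_l-G_{l-1}=\frac{U_lF_2}{l(l-1)^2}.$$

All $F_k$ are bounded. Also $\mathbb E\|\bar x-\mathbb EX\|_2^2=O(1/l)$, because $\mathbb E\sum_iw_i^2=2/(l+1)$. Hence $G_l\to f(\mathbb EX)$, and

$$\mathbb EY=\mathbb EG_\ell+\sum_{l>m}\Pr[\ell<l]\,(G_l-G_{l-1})=\mathbb E\Big[G_\ell+\sum_{l>\ell}(G_l-G_{l-1})\Big]=f(\mathbb EX).$$

The first step uses the definition of $c_l$, the second uses absolute convergence, and the third telescopes. ∎

## B Error Analysis of the Transformer

This section proves Lemma 5.3.

### B.1 Unbiased Hidden States

For each layer, head and position, we store *reference vectors* $\hat q_i,\hat k_i\in\mathcal D$. Put $\hat s_{ij}=\langle\hat q_i,\hat k_j\rangle$. The references are *accurate* if $|\hat s_{ij}-s_{ij}|\le1$ whenever $j\le\tau(i)$.

Fix compactly supported smooth functions $\chi$ and $\psi$ such that $\chi(z)=e^z$ on $[-1,1]$ and $\psi(z)=1/z$ on $[1/e,e]$. Define $\mathsf{Est}(0,i)=h_i^0$. For $l\ge1$, define the following two procedures. Every call uses fresh randomness.

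**$\mathsf{Head}(l,\eta,i)$.** Request an index $J\le\tau(i)$ with probability proportional to $e^{\hat s_{iJ}}$. Keeping $J$ fixed, return $\mathsf{Debias}(f,X)$ for

$$X=\big(\mathsf{Est}(l-1,i),\mathsf{Est}(l-1,J)\big),$$

$$f(h,h')=\chi\big(\langle\mathsf Q_{l,\eta}(h),\mathsf K_{l,\eta}(h')\rangle-\hat s_{iJ}\big)\cdot\big(1,\mathsf V_{l,\eta}(h')\big).$$

**$\mathsf{Est}(l,i)$.** Return $\mathsf{Debias}(f,X)$ for

$$X=\big(\mathsf{Est}(l-1,i),\mathsf{Head}(l,1,i),\dots,\mathsf{Head}(l,H,i)\big),$$

$$f\big(h,(z_1,u_1),\dots,(z_H,u_H)\big)=h+\Phi_l\big(h,\psi(z_1)u_1,\dots,\psi(z_H)u_H\big).$$

**Lemma B.1.** *Use $m=\lceil\Lambda^c\rceil$ in every call, for a large absolute constant $c$. Then:*

1. *Always $\|\mathsf{Est}(l,i)\|_\infty\le(l+1)(\Lambda+1)$.*
2. *The expected work and number of requests of $\mathsf{Est}(l,i)$ are $\Lambda^{O(l+1)}$, whatever the references and answers are.*
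3. *Suppose the answers are ideal, and the references of layers at most $l$ and positions at most $\tau(i)$ are accurate. Then $\mathbb E\,\mathsf{Est}(l,i)=h_i^l$.*

*Proof.* We use induction on $l$. The case $l=0$ is immediate.

**Part 1.** In $\mathsf{Head}$, the dimension and range of $X$ are $\Lambda^{O(1)}$. By the chain rule, the derivatives of $f$ up to order four are also $\Lambda^{O(1)}$. Here we use that $\chi$ has bounded derivatives, so the size of the logit plays no role. For large $c$, the correction in Lemma 5.2(2) is at most $1$. The output of $\mathsf{Head}$ thus has entries of size $O(\Lambda)$.

The same bounds now apply in $\mathsf{Est}$. There $\|f(\bar x)\|_\infty\le l(\Lambda+1)+\Lambda$, and the correction is again at most $1$. All exponents are independent of $l$, because $l\le\Lambda$.

**Part 2.** A call to $\mathsf{Est}(l,i)$ makes at most $2m(1+4mH)$ calls at layer $l-1$ in expectation. Its other work is $\Lambda^{O(1)}$ in expectation. Each number of copies is drawn independently of everything before it, so the expectations multiply.

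**Part 3.** Put $Z=\sum_{j\le\tau(i)}e^{s_{ij}}$ and $\hat Z=\sum_{j\le\tau(i)}e^{\hat s_{ij}}$. Then

$$\mathbb E\,\mathsf{Head}(l,\eta,i)=\sum_{j\le\tau(i)}\frac{e^{\hat s_{ij}}}{\hat Z}\,\chi(s_{ij}-\hat s_{ij})\,(1,v_j)=\frac Z{\hat Z}\,(1,a_i^\eta).$$

The first step uses the induction hypothesis and Lemma 5.2(1). The second uses accuracy. Accuracy also gives $Z/\hat Z\in[1/e,e]$, where $\psi$ is the reciprocal. A second application of Lemma 5.2(1) yields

$$\mathbb E\,\mathsf{Est}(l,i)=h_i^{l-1}+\Phi_l(h_i^{l-1},a_i^1,\dots,a_i^H)=h_i^l.\qquad∎$$

### B.2 Proof of Lemma 5.3

We process the stages in order. Each stage has two steps.

**Step 1: References.** For $l=1,\dots,L$ in order, do the following for every position $i$ of the stage. Let $\hat h$ be the average of $\Lambda^{O(1)}\log(N/\delta)$ copies of $\mathsf{Est}(l-1,i)$. For every head, store the Euclidean projections of $\mathsf Q_{l,\eta}(\hat h)$ and $\mathsf K_{l,\eta}(\hat h)$ onto $\mathcal D$. These calls use only references that have already been stored.

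Suppose that the earlier references are accurate. By Lemma B.1 and Hoeffding's inequality,

$$\|\hat h-h_i^{l-1}\|_\infty\le\Lambda^{-5}\tag{2}$$

holds except with probability $\delta/(2NL)$. Projection onto $\mathcal D$ is nonexpansive. Under (2), each reference is therefore within Euclidean distance $\sqrt d\,D\Lambda\cdot\Lambda^{-5}\le\Lambda^{-2}$ of the true vector. This gives $|\hat s_{ij}-s_{ij}|\le2R\Lambda^{-2}\le1$.

**Step 2: Tokens.** For each position $i$ of the stage, let $f=\mathrm{softmax}\circ\mathsf O$ and compute

$$Y=\mathsf{Debias}\big(f,\mathsf{Est}(L,i)\big)\in\mathbb R^\Sigma.$$

For $a\in\Sigma$, the derivatives of $\log f_a$ of orders one to four are fixed polynomials in the derivatives of $\mathsf O$ and in softmax averages of their products. They are therefore $\Lambda^{O(1)}$. It follows that the derivatives of $f_a$ at $\bar x$ are at most $\Lambda^{O(1)}f_a(\bar x)$.

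For large $c$, Lemma 5.2(2) gives $Y_a\ge f_a(\bar x)/2>0$. Lemma 5.2(3) gives $\sum_aY_a=1$. So $Y$ is always a probability vector, and we draw the token from it. If the references are accurate, this token has law $\mathbb EY=p_i$.

**Correctness.** Consider a modified process that replaces $\hat h$ by the true state whenever (2) fails. Its references are always accurate. Conditioned on everything before Step 2, its new tokens are independent with laws $p_i$. These laws depend only on the earlier tokens. The modified process therefore has exactly the distribution of the model.

There are $NL$ averages. The algorithm thus differs from the modified process with probability at most $\delta/2$.

**Cost.** The bounds on work and requests follow from Lemma B.1(2).

The shape of each recursion tree depends only on the random numbers of copies, so it can be drawn in advance. The requests at layer $l$ are determined once those at higher layers have been answered. All trees in one of the $L+1$ phases of a stage can therefore be expanded together, with one round for each layer and head. They are then evaluated from the leaves upward. The number of rounds is at most $K(L+1)LH$. ∎

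## C Running Time

### C.1 Proof of Lemma 5.1

Put

$$b=\Big\lceil\exp\sqrt{\log N\cdot\log(\kappa\log N)}\Big\rceil,\qquad g=\lfloor\log_bN\rfloor.$$

A *node* is an aligned interval of $b^h$ keys, where $0\le h\le g$. A node with $h\ge1$ has $b$ children. Every prefix is a disjoint union of at most $b(g+1)$ nodes.

For a request $(q,[u])$, put $s_j=\langle q,k_j\rangle$ and $Z=\sum_{j\le u}e^{s_j}$. Let $Z_a$ be the corresponding sum over a node $a$. We first assume that all comparisons are valid.

**One step.** At a node $v$, compare every pair of children. Let $r_a$ be one plus the number of comparisons that child $a$ loses. Every child that beats $a$ has mass at least $Z_a/\kappa$, so $Z_v\ge r_aZ_a/\kappa$.

Among any $i$ children, one loses at least $(i-1)/2$ comparisons. The $i$-th smallest value of $r_a$ is thus at least $(i+1)/2$, and $\sum_a1/r_a\le2\log(b+1)$. Move to child $a$ with probability proportional to $1/r_a$. This probability is at least

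$$\frac{Z_a}{Z_v}\cdot\frac1{2\kappa\log(b+1)}.$$

**One trial.** Choose one of the nodes that make up the prefix uniformly at random, and descend to a leaf $J$. Let $\pi$ be the product of the probabilities of the choices made. Multiplying the bounds above gives

$$\pi\ge\frac{e^{s_J}}{\rho Z},\qquad\rho=b(g+1)\big(2\kappa\log(b+1)\big)^g.$$

A trial with *guess* $Z'$ accepts $J$ with probability $\min\{1,e^{s_J}/(\rho Z'\pi)\}$. Call the trial *safe* if $Z'\ge Z$. For a safe trial, the minimum equals its second argument.

We run all trials of a round together, one height at a time. At each height, the comparisons are answered first, and the trials then move using independent coins. Given the past, the indicator of a specified move divided by its probability has mean one. The same holds for a product of such ratios over different trials.

Fix any set of safe trials and a target leaf $j$ for each. Conditioning backward through the heights shows that they all accept their targets with probability

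$$\prod\frac{e^{s_j}}{\rho Z'},$$

where the product is over the chosen trials. The outcomes of safe trials are therefore independent, and each accepts $j$ with probability $e^{s_j}/(\rho Z')$. This holds even when the solver's choice among valid answers depends on the other trials.

**One request.** We have $e^{-R^2}\le Z\le Ne^{R^2}$. Start with the guess $Ne^{R^2}$ and halve it until it is at most $e^{-R^2}$. Make $\lceil2\rho\log(1/\delta')\rceil$ trials for each guess. Return the first accepted index, in order of decreasing guess. If there is none, return index $1$.

Some guess lies in $[Z,2Z)$, and each of its trials accepts with probability at least $1/(2\rho)$. So a safe trial accepts with probability at least $1-\delta'$. Conditioned on this event, the answer is ideal.

**Batch solvers.** Repeat each call $O(\log((2+R)N/\delta'))$ times and take majorities. A given request then meets an invalid comparison with probability at most $\delta'$. Couple the run with one in which invalid answers are corrected. Given the past, a round of $r$ requests is within distance $2\delta'r$ of $r$ independent ideal answers. Summing over rounds gives $2\delta'S$.

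**Online solvers.** When a node becomes complete, build $O(\log(N/\delta'))$ independent structures for each pair of its children, and answer by majority. Draw the random tapes $\omega$ of all structures in advance, including the tapes used for queries.

Call a request *bad for $\omega$* if some pair of siblings inside its prefix gives an invalid answer for its query. There are at most $bN$ such pairs. For fixed keys and a fixed request, the probability of being bad is thus at most $\delta'$.

For fixed $\omega$, couple the real and ideal runs. They separate with probability at most $\delta'S$ plus the probability that the ideal run makes a bad request. The ideal run is independent of $\omega$, so the latter probability averages to at most $\delta'S$. This proves the bound $2\delta'S$ for adaptive clients.

**Time.** A request uses $O((R^2+\log N)\rho\log(1/\delta'))$ trials, each with at most $b^2g$ comparisons. At each height, the sibling pairs contain at most $bN$ keys in total. By the choice of $b$, the quantities $b$, $g$ and $\rho$ are all at most $\exp(O(\sqrt{\log N\cdot\log(\kappa\log N)}))$. This gives both time bounds. Each call to the solver has at most $2N/b=o(N)$ keys. ∎

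### C.2 Proof of Lemma 5.6

It suffices to estimate the mass $Z$ of each label class to within $Z/2$, with probability $0.98$. The label with the larger estimate is then valid with gap $3$. If a class has $M\le s$ keys, compute $Z$ directly. Suppose that $M>s$.

Let $\theta$ be the $s$-th largest logit for the query, so $Z\ge se^\theta$. Call a key *heavy* if its logit exceeds $\theta+\frac14\log N$. The algorithm does not need to know $\theta$.

**Heavy keys.** Place the keys in uniformly random distinct cells of an array with $4s$ rows and $s$ columns. Run the search algorithm on every row.

Fewer than $s$ keys have logit above $\theta$. A given heavy key therefore shares its row with another such key with probability at most $1/4$. When it does not, it is the only correct answer for its row. It is thus returned with probability at least $1/2$.

Repeat this $O(\log N)$ times, and let $F$ be the set of returned keys. With probability $0.99$, the set $F$ contains every heavy key. Compute its mass exactly.

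**Remaining keys.** In this event, every key outside $F$ has weight at most $N^{1/4}e^\theta\le N^{-1/4}Z$. For a uniform index $J$, put $W=Me^{s_J}\mathbf 1[J\notin F]$. Then $\mathbb EW$ is the mass outside $F$, and

$$\mathbb EW^2\le MN^{-1/4}Z\cdot\mathbb EW\le N^{3/4}Z^2.$$

By Chebyshev's inequality, the average of $\lceil400N^{3/4}\rceil$ copies has error at most $Z/2$ with probability $0.99$.

**Time.** There are $O(s\log N)$ rows in total. For $M'$ queries, each row takes time $O((s+M')t')$, including preprocessing. Since $M>s$, this is $\widetilde O(\sqrt N\,t')$ per key and per query. Evaluating logits adds $\widetilde O(N^{3/4}d)$ per query. ∎
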